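# A note on a tangent line argument for the steady state optimization of biogas production

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the maximization of the methane flow rate over the steady states of the two-stage anaerobic digestion model AM2. Suppose that the growth functions are concave on their increasing part and that the acidogens are washed out at a lower dilution rate than the methanogens. In this setting, Bayen and Gajardo gave one sufficient condition for the optimum to be a washout of the acidogens, and another for it to be a coexistence state. We give a shorter, self-contained proof of their result under the same assumptions. Both cases follow from one comparison with a parabola, obtained from a single tangent line to each growth function.

**Keywords.** Anaerobic digestion, Chemostat, Steady state, Optimization, Tangent line inequality.

## 1 Introduction

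In an anaerobic digester, microbial populations turn organic waste into methane, and the operator acts on the process through the dilution rate. Since detailed descriptions of this process are hard to analyze, qualitative studies often use the AM2 model [3], which retains only acidogenesis and methanogenesis. Its steady states and their stability are described in [2, 6].

One may expect the best methane output to require both populations, and the optimization in [7] is carried out at coexistence states. Simulations of a three-stage model [8] indicated that this expectation can fail. For AM2, Bayen and Gajardo proved that it does. Their main result [1, Proposition 4.4] locates the optimum from the one-sided slopes of the methane flow rate at the dilution rate where the acidogens disappear. Sari [5] later studied best operating conditions for more general kinetics and with biomass decay.

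The proof in [1] first determines the admissible dilution rates through an auxiliary function and its fixed point (Lemma 4.1, Corollary 4.1, Propositions 4.1 and 4.2). It then differentiates both branches of the objective on their whole domains, proves that they are concave, and computes the limits of their derivatives at the endpoints (Proposition 4.3). Our numbering and our comparison refer to the HAL version of [1]; the journal version and the text of [5] were not available to us.

In the present note, we do not study the shape of the two branches. We only compare the objective with its value at their junction. When each growth function is replaced by its tangent line there, the two hypotheses of Bayen and Gajardo give the same quadratic bound, on opposite sides of the junction. The admissible dilution rates are read directly from the steady state equations.

Bounding a concave function by a tangent is, of course, a classical device. We also keep from [1, Proposition 4.3(e)] the observation that the slope of the objective jumps upward at the junction. The related loss of convexity at washout in a one-species chemostat is noted in [4]. No result of these papers is used in our proof.

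Section 2 states the model and the assumptions, and Section 3 derives the objective. Section 4 contains the result of Bayen and Gajardo (Proposition 4.1) and its proof. Numerical values and concluding comments follow in Sections 5 and 6.

## 2 The two-stage model

After the stoichiometric coefficients have been scaled out, the AM2 model reads

$$
\begin{cases}
\dot x_1=(\mu_1(s_1)-u)x_1,\\
\dot s_1=-\mu_1(s_1)x_1+\frac{u}{\alpha}(s_{in}^1-s_1),\\
\dot x_2=(\mu_2(s_2)-u)x_2,\\
\dot s_2=\mu_1(s_1)x_1-\mu_2(s_2)x_2+\frac{u}{\alpha}(s_{in}^2-s_2).
\end{cases}
\tag{2.1}
$$

The acidogens $x_1$ feed on the substrate $s_1$ and produce the fatty acids $s_2$, on which the methanogens $x_2$ feed. All four concentrations are nonnegative. The input concentrations $s_{in}^1,s_{in}^2>0$ and the parameter $\alpha\in(0,1]$ are fixed. The decision variable $u\ge0$ is $\alpha$ times the dilution rate. Up to a positive constant factor, the methane flow rate is

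$$q:=\alpha\,\mu_2(s_2)x_2 .$$

The following hypotheses are those of [1, Proposition 4.4], except that we do not need $\mu_1$ to be bounded. As in [1], "increasing" is meant strictly.

**Assumption 2.1.** The functions $\mu_1,\mu_2$ are of class $C^1$ on $[0,+\infty)$, vanish at $0$, and are positive elsewhere. The function $\mu_1$ is concave and increasing. For some $s_2^{max}>0$, the function $\mu_2$ is concave and increasing on $[0,s_2^{max}]$, and decreasing afterwards.

We write

$$
c:=\mu_1(s_{in}^1),\qquad \tilde s_2:=\min\{s_{in}^2,s_2^{max}\},\qquad m:=\mu_2(\tilde s_2)=\max_{[0,s_{in}^2]}\mu_2 .
$$

**Assumption 2.2.** One has $c<m$.

Finally, let $s_1^*:[0,c]\to[0,s_{in}^1]$ and $s_2^*:[0,m]\to[0,\tilde s_2]$ be the inverses of $\mu_1$ and $\mu_2$ on these intervals. They are continuous and increasing.

## 3 Steady states

At a steady state one has $q=\alpha ux_2$, so no methane is produced when $u=0$. For $u>0$, the steady state equations of (2.1) are equivalent to

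$$
(\mu_i(s_i)-u)x_i=0\quad(i=1,2),\qquad
\alpha x_1=s_{in}^1-s_1,\qquad
\alpha x_2=s_{in}^1+s_{in}^2-s_1-s_2 .
$$

A steady state is therefore determined by $(s_1,s_2)$, and

$$q=u\,(s_{in}^1+s_{in}^2-s_1-s_2).\tag{3.1}$$

Suppose that $q>0$. Then $x_2>0$ and $\mu_2(s_2)=u$, and there are two possibilities:

- If $x_1>0$, then $s_1<s_{in}^1$ and $\mu_1(s_1)=u$. Hence $u<c$ and $s_1=s_1^*(u)$.
- If $x_1=0$, then $s_1=s_{in}^1$ and $s_2<s_{in}^2$. Hence $u\le m$.

In both cases $u\le m$ and $s_2\ge s_2^*(u)$. By (3.1), the best steady state for a given $u\in(0,m]$ is thus

- $E_4^*(u):=(s_1^*(u),s_2^*(u))$ if $u<c$ (**coexistence**);
- $E_2^*(u):=(s_{in}^1,s_2^*(u))$ if $u\ge c$ (**washout of the acidogens**).

These pairs do define nonnegative steady states, with $x_2>0$ when $u<m$, because $s_1^*\le s_{in}^1$ and $s_2^*$ increases to $\tilde s_2\le s_{in}^2$. The problem is consequently to maximize over $[0,m]$ the function

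$$
g(u):=\begin{cases}
g_1(u):=u\,\big(s_{in}^1+s_{in}^2-s_1^*(u)-s_2^*(u)\big)&\text{if }0\le u\le c,\\[2pt]
g_2(u):=u\,\big(s_{in}^2-s_2^*(u)\big)&\text{if }c\le u\le m .
\end{cases}
$$

The two formulas agree at $c$, so $g$ is continuous and attains its maximum.

**Remark 3.1.** This is problem (4.5) of [1]. The constraint is written there as $0\le u\le\max_{[0,\lambda(u)]}\mu_2$, where $\lambda(u)\ge s_{in}^2$, with equality for $u\ge c$. Since $c<m$, it holds exactly when $0\le u\le m$.

## 4 Optimization at steady state

Set

$$
\sigma:=s_2^*(c),\qquad \beta:=s_{in}^2-\sigma,\qquad p_1:=\frac1{\mu_1'(s_{in}^1)},\qquad p_2:=\frac1{\mu_2'(\sigma)} .
$$

Since $0<c<m$, we have $0<\sigma<\tilde s_2$, and so $g(c)=c\beta>0$. The two denominators are positive, because a concave increasing function has a positive derivative at interior points. The inverses $s_i^*$ are therefore $C^1$ near $c$ in their domains, with derivatives $p_i$ at $c$. The product rule gives

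$$
d_-:=\lim_{u\to c^-}g_1'(u)=\beta-c(p_1+p_2),\qquad d_+:=g_2'(c)=\beta-cp_2 .
\tag{4.1}
$$

These are the left and right derivatives of $g$ at $c$.

**Lemma 4.1.** *Under Assumptions 2.1 and 2.2, none of the points $0$, $c$, $m$ maximizes $g$.*

*Proof.* First, $g(0)=0<g(c)$. Next, a maximum at $c$ would require $d_-\ge0\ge d_+$, whereas $d_-<d_+$ by (4.1). Finally, for $s\in[\sigma,\tilde s_2]$ we have $g(\mu_2(s))=\mu_2(s)(s_{in}^2-s)$. The derivative of the right-hand side at $\tilde s_2$ is

$$\mu_2'(\tilde s_2)(s_{in}^2-\tilde s_2)-m=-m<0,$$

since either $\tilde s_2=s_{in}^2$, or $\tilde s_2=s_2^{max}$ and $\mu_2'(\tilde s_2)=0$. Hence $g(\mu_2(s))>g(m)$ for $s$ slightly below $\tilde s_2$. $\square$

We can now prove the main result.

**Proposition 4.1** (Bayen and Gajardo [1, Proposition 4.4]). *Let Assumptions 2.1 and 2.2 hold.*

*(a) If $d_-\ge0$, then*

$$\max_{[0,c]}g_1<\max_{[c,m]}g_2 .$$

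*Every maximizer $u$ of $g$ lies in $(c,m)$, and the optimal steady state is $E_2^*(u)$, where the acidogens are washed out.*

*(b) If $d_+\le0$, then*

$$\max_{[0,c]}g_1>\max_{[c,m]}g_2 .$$

*Every maximizer $u$ of $g$ lies in $(0,c)$, and the optimal steady state is the coexistence state $E_4^*(u)$.*

*Proof.* By concavity, $\mu_1$ lies below its tangent at $s_{in}^1$, and on $[0,\tilde s_2]$ the function $\mu_2$ lies below its tangent at $\sigma$. Evaluated at $s_1^*(u)$ and $s_2^*(u)$, these two facts read

$$
s_{in}^1-s_1^*(u)\le p_1(c-u)\quad(0\le u\le c),\qquad
\sigma-s_2^*(u)\le p_2(c-u)\quad(0\le u\le m).
\tag{4.2}
$$

Hence $g(u)\le u\,[\beta+p(c-u)]$, where $p=p_1+p_2$ if $u<c$ and $p=p_2$ if $u>c$.

Take $u\in[0,c)$ in case (a), and $u\in(c,m]$ in case (b). By (4.1), the hypothesis says $p\le\beta/c$ in the first case and $p\ge\beta/c$ in the second. Either way $p(c-u)\le\beta(c-u)/c$, and so

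$$
g(u)\ \le\ \beta u\Big(2-\frac uc\Big)\ =\ g(c)-\frac\beta c\,(u-c)^2\ <\ g(c).
\tag{4.3}
$$

No such $u$ is a maximizer. By Lemma 4.1, all maximizers lie in $(c,m)$ in case (a), and in $(0,c)$ in case (b). The strict inequalities follow, since the compact interval $[0,c]$, respectively $[c,m]$, contains no maximizer. The corresponding steady states were identified in Section 3. $\square$

The inequality in (b) is stated as a weak one in [1], although the proof given there also yields strictness.

**Remark 4.1.** We used concavity only to obtain $\mu_1'(s_{in}^1)>0$, $\mu_2'(\sigma)>0$ and (4.2). Proposition 4.1 therefore remains true if these properties replace concavity in Assumption 2.1, and part (b) does not need the first inequality of (4.2). The branches need not then be concave. For instance, $\mu_1'$ may vanish at a point of $(0,s_{in}^1)$, which gives the graph of $g_1$ a vertical tangent at an interior point.

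## 5 Numerical examples

We evaluate the two conditions with the parameters of [3], as reported in [1]. In physical units, $S_1=s_1$ (g/l) and $S_2=\kappa s_2$ (mmol/l), with $\kappa=116.5/42.14$. The kinetics are

$$
\tilde\mu_1(S_1)=\frac{1.2\,S_1}{7.1+S_1},\qquad
\tilde\mu_2(S_2)=\frac{0.74\,S_2}{9.28+S_2+S_2^2/256}.
$$

Fix $S_{in}^1$ such that $c=\tilde\mu_1(S_{in}^1)<\max\tilde\mu_2\approx0.536$, and let $\Sigma$ be the smaller solution of $\tilde\mu_2(S_2)=c$. Assumption 2.2 then means $S_{in}^2>\Sigma$. Define

$$
T_{co}:=\Sigma+\frac{c}{\tilde\mu_2'(\Sigma)},\qquad
T_{wo}:=T_{co}+\frac{\kappa c}{\tilde\mu_1'(S_{in}^1)} .
$$

By (4.1) and Proposition 4.1, coexistence is optimal if $\Sigma<S_{in}^2\le T_{co}$, and washout of the acidogens is optimal if $S_{in}^2\ge T_{wo}$. These thresholds describe the curves $C_2$ and $C_3$ of [1].

| $S_{in}^1$ [g/l] | $c$ [d$^{-1}$] | $\Sigma$ [mmol/l] | $T_{co}$ [mmol/l] | $T_{wo}$ [mmol/l] |
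|---|---|---|---|---|
| 2 | 0.264 | 5.2 | 13.5 | 20.5 |
| 3 | 0.356 | 8.9 | 27.3 | 39.1 |
| 4 | 0.432 | 14.1 | 54.4 | 71.7 |

Table 1: Rounded thresholds for three values of $S_{in}^1$.

The four inputs $(S_{in}^1,S_{in}^2)=(2,150)$, $(3,160)$, $(3,75)$ and $(4,130)$ examined in [1] all satisfy $S_{in}^2>T_{wo}$. This agrees with the washout optimum reported there.

## 6 Conclusions

Under Assumptions 2.1 and 2.2, the two criteria of Bayen and Gajardo are the two sides of the single estimate (4.3). The proof needs no fixed point to describe the admissible dilution rates, and no concavity or derivative monotonicity for the branches of the objective. The estimate is also quantitative: a steady state operated at a rate $u$ on the excluded side loses at least the fraction $(1-u/c)^2$ of the flow available at $u=c$. Like the original result, Proposition 4.1 does not decide the case $d_-<0<d_+$, in which each branch exceeds $g(c)$ and their maxima have to be compared.
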